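# The Query Cost of Avoiding Overshoot in Bit-Sliced Learning of Kripke Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit-sliced learning infers a deterministic Kripke structure as a product of DFA, one for each output bit. It needs a number of queries polynomial in the total size $s$ of these DFA, but its intermediate hypotheses can be far larger than the target. We ask what it costs to prevent this overshoot.

We describe a randomised algorithm, GKL, which with probability $1-\delta$ keeps every hypothesis within a factor $1+\epsilon$ of the unknown size of the target. For $0<\epsilon\le1$ it adds $O(s^2\epsilon^{-1}\log(2s/\delta))$ queries to those used for learning the DFA. For a general factor $\rho$ it adds about $s^2/\log\rho$. We prove that this is optimal up to logarithmic factors for $1+1/s\le\rho\le2^{s/\log^2s}$, already with four input letters and DFA of logarithmic size. By contrast, overshoot can be exponential for every deterministic learner that makes polynomially many queries and is given no size bound.

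## 1 Introduction

Learning-based testing (LBT) builds a model of a black-box system from test results and model checks it to obtain further tests. For reactive systems, the IKL algorithm of Meinke and Sindhu [10, 14] learns this model by *bit-slicing*. Each output bit is learned as a separate DFA, and the reachable part of their product is passed to the model checker. The DFA together can be exponentially smaller than the system, and this is the source of the method's efficiency.

The method has a side effect. When Sindhu [14, Section 7] plots the sizes of successive hypotheses for a 38-state elevator, the graph shows repeated peaks well above 38. We call this *overshoot*. In this paper we determine, up to logarithmic factors, how many queries it takes to remove the peaks.

The rest of Section 1 states the problem and the results and surveys related work. Section 2 fixes notation. In Section 3 we show how large the peaks of IKL can be. In Section 4 we define the GKL (Guarded Kripke Learning) algorithm and prove it correct. In Section 5 we prove the matching lower bound. In Section 6 we consider whether GKL needs its randomness and its running time. Section 7 concludes.

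### 1.1 Overshoot in Learning-Based Testing

Two resources are spent in LBT. Queries run on the system under test (SUT), and are expensive. Hypotheses are model checked, at a cost that grows with their number of states. Suppose that the SUT has $n$ states and that its slices have $s$ states in total. The known algorithms each control one resource.

(1) A monolithic learner such as L\* [1, 12] never proposes more than $n$ states. Its number of queries is polynomial in $n$, which may be exponential in $s$.

(2) A bit-sliced learner such as Moerman's [11] needs a number of queries polynomial in $s$. Its hypotheses can have many more than $n$ states.

To control both, a learner must make sure that the SUT has nearly $N$ states before it proposes a hypothesis with $N$ states. It has to do so with far fewer than $N$ queries.

### 1.2 Learning with Bounded Overshoot

A run has *overshoot* at most $\rho$ if no hypothesis has more than $\rho n$ states. Our results are as follows.

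(i) After one input string of length two, IKL can produce $3^k$ states from a target with $k$ output bits, $O(\log k)$ input letters and $O(\log k)$ states (Proposition 3.1).

(ii) GKL learns every target exactly, knowing neither $n$ nor $s$. For any chosen $\rho>1$ it has overshoot at most $\rho$ with high probability. Beyond the queries for learning the slices, it uses $\tilde O(s^2/\log\rho)$ queries (Theorem 4.3.1).

(iii) Consider targets with four input letters whose slices have at most $7\log s$ states each. With no limit on overshoot they can be learned with $\tilde O(s)$ queries. With overshoot at most $\rho$, where $1+1/s\le\rho\le2^{s/\log^2s}$, the randomised query complexity is
$$\tilde\Theta\big(s^2/\log\rho\big)$$
(Theorem 5.2.2). Overshoot exactly 1, with no limit on the individual slices, requires $2^{\Omega(\sqrt s)}$ queries.

(iv) A deterministic learner with polynomially many queries and no size bound can be forced to overshoot by $2^{n^{\Omega(1)}}$ (Theorem 6.1). Unless $\mathrm{NP}=\mathrm{RP}$, no randomised learner of DFA families that runs in time polynomial in $s$ and the counterexample length can guarantee overshoot $2^{k^\gamma}$ for a fixed $\gamma<1$ (Theorem 6.2).

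Here $\tilde O$ and $\tilde\Theta$ hide powers of $\log s$. Throughout we count queries, not input symbols. The queries of GKL can be as long as $2\rho n+s$, or longer if the teacher's counterexamples are long.

### 1.3 Literature Survey

Learning one automaton for each observable is implicit in Rivest and Schapire [13]. It was developed for LBT in [10, 14], and for learning with equivalence queries by Moerman [11].

The closest work to ours is [11]. It reports a hypothesis with 58128 states for a 202-state circuit, and identifies such growth as a potential problem when a model checker is used. It gives no bound on the growth. Both [11] and Koenders and Moerman [8] propose searching the product for impossible outputs, which yields counterexamples without a teacher. Our guard also obtains counterexamples from the product, but it uses the number of states. Fujinami et al. [6] explore products of hypotheses in order to avoid learning redundant behaviour, in a setting where components can be queried directly. We know of no earlier trade-off between overshoot and queries for bit-sliced learning.

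For general concept classes, the cost of restricting hypotheses is studied through approximate fingerprints by Angluin [2] and through certificates by Hellerstein et al. [7]. Our adversary belongs to this tradition. Chase and Freitag [3] use Myhill–Nerode certificates to learn DFA with hypotheses of a given size. Their query bound is polynomial in $n$ and independent of the length of counterexamples. Our bound is polynomial in $s$.

Several of our tools are standard. The slice learner is that of Rivest and Schapire [12], combined with Littlestone's halving argument [9]. Tests made of an access string and a separating suffix come from the W-method [4]. Random testing with a summable sequence of failure probabilities appears in [1]. The entropy estimate in Lemma 4.2.1 is a form of Fano's inequality [5].

## 2 Mathematical Preliminaries and Notation

We write $\mathbb B=\{0,1\}$, $\varepsilon$ for the empty string, and $\log$ for the logarithm to base 2.

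**2.1. Definition.** A *$k$-bit deterministic Kripke structure* $\mathcal A$ over an alphabet $\Sigma$ consists of a finite state set, an initial state, a total transition function, and an output in $\mathbb B^k$ for each state. We write $\mathcal A(w)$ for the output of the state reached by $w\in\Sigma^*$. Two structures are *equivalent* if they agree on every string. We write $|\mathcal A|$ for the least number of states of a structure equivalent to $\mathcal A$.

The *slice* $\mathcal A_c$ is the DFA obtained by keeping only output bit $c$. For a target $\mathcal A$ we put
$$n=|\mathcal A|,\qquad n_c=|\mathcal A_c|,\qquad s=n_1+\dots+n_k ,$$
and call $s$ the *slice size*.

The *subdirect product* of DFA $M_1,\dots,M_k$ is the reachable part of their direct product, with the tuple of their outputs as its output.

**2.2. Proposition.** *The subdirect product of minimal DFA $M_1,\dots,M_k$ is minimal. If $|M_c|\le n_c$ for all $c$, it has at most $2^{s-k}$ states.*

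**Proof.** Distinct tuples differ in some coordinate $c$. A string that separates these two states of $M_c$ separates the tuples. Finally $\prod_cn_c\le\prod_c2^{n_c-1}$. ∎

So once the DFA are minimal, the minimisation stage of IKL has nothing left to remove. All sizes in this paper are measured after minimisation.

A minimal DFA with $m$ states has a *separating set* of at most $m-1$ strings, each shorter than $m$, which together distinguish all its states. To find one, repeatedly add a shortest string that distinguishes two states not yet separated.

**2.3. Definition.** A *learner* is given $\Sigma$ and $k$, and may ask two kinds of query.

- An *output query* $w$ returns $\mathcal A(w)$.
- An *equivalence query* submits a $k$-bit Kripke structure $H$, called a *hypothesis*. The teacher accepts $H$ if it is equivalent to $\mathcal A$. Otherwise it returns a *counterexample* of its choice, that is, a string $w$ with $H(w)\ne\mathcal A(w)$.

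A run *learns* $\mathcal A$ if a hypothesis is accepted. Its *overshoot* is the maximum of $|H|/n$ over its hypotheses. Guarantees for a learner must hold for every teacher.

A learner is *query-polynomial* if, at every moment, the number of queries made so far is bounded by a fixed polynomial in $s$, $|\Sigma|$ and the length $\ell$ of the longest counterexample received so far. It is *time-polynomial* if the same holds for its running time.

## 3 Overshoot of the IKL Algorithm

We recall the DFA family learner of IKL [14, Section 4.2]. It keeps a set $P$ of prefixes of the input strings, and a set $V$ of suffixes for each output bit. Initially $P=V=\{\varepsilon\}$. For a given bit, each $\alpha\in P\cup P\Sigma$ has the signature
$$E(\alpha)=\{v\in V:\alpha v\text{ is accepted}\}.$$
A dead state $d_0$ has the empty signature and is its own successor.

Suppose that two members of $P\cup\{d_0\}$ have equal signatures, while the signatures of their $\sigma$-successors differ on $v$. Then $\sigma v$ is added to $V$. When no such pair remains, the signatures become the states of a DFA. Transitions are read off from $P$, and a signature with no representative in $P$ leads to the dead state. The hypothesis is rebuilt whenever an input string contradicts it.

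**3.1. Proposition.** *Let $t\ge1$ and $k=2^t$. There is a $k$-bit target with $t+1$ input letters and at most $9t+4$ states on which IKL, after one input string of length two, produces a hypothesis $H$ with $|H|=3^k$.*

**Proof.** Let $\Sigma=\{p,\sigma_1,\dots,\sigma_t\}$, and index the output bits by $\chi\in\{\pm1\}^t$. The DFA $M_\chi$ has state set $\mathbb Z_3$, starts at 0, and accepts the non-zero states. The letter $p$ adds 1, and $\sigma_i$ multiplies by $\chi_i$. Let $H$ be the subdirect product of all the $M_\chi$.

For $J\subseteq\{1,\dots,t\}$ let $w_J$ list the letters $\sigma_i$ with $i\in J$. The string $w_J\,p\,w_J$ adds the vector $(\prod_{i\in J}\chi_i)_\chi$ to the state of $H$. These $k$ vectors are the rows of a Hadamard matrix $Z$ with $ZZ^{\mathsf T}=2^tI$, so they span $\mathbb Z_3^k$. Each $M_\chi$ is minimal, hence $|H|=3^k$.

Let the target $\mathcal A$ agree with $H$ on strings with at most one letter other than $p$, and output the zero vector on all other strings. It needs 3 states for the strings $p^x$, at most $9t$ for the strings $p^x\sigma_ip^y$, and one sink.

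Initially $E(\varepsilon)=E(d_0)=\emptyset$ for every bit, and only $p$ separates their successors. So every $V$ becomes $\{\varepsilon,p\}$. The first hypothesis rejects $pp$ on every bit, whereas $\mathcal A$ accepts it.

Now supply $pp$. The members of $P=\{\varepsilon,p,pp\}$ have signatures $\{p\}$, $\{\varepsilon,p\}$ and $\{\varepsilon\}$. These are distinct and non-empty, so no suffix is added. Every string queried has at most one letter other than $p$. Hence the DFA constructed for bit $\chi$ is $M_\chi$. ∎

## 4 Guarded Learning of DFA Families

GKL has three components: a learner for each slice, a *guard* which tests whether a product is too large, and a loop which explores the product in stages. We treat them in this order.

### 4.1 The Slice Learner

The guard can return very long counterexamples. We therefore need a slice learner whose number of queries does not depend on their length.

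**4.1.1. Lemma.** *There is a deterministic procedure which maintains a DFA with at most $n_c$ states, and updates it whenever it is given a string on which this DFA differs from $\mathcal A_c$. It can receive at most $n_c-1$ such strings. In total it makes $O(|\Sigma|n_c^2\log 2n_c)$ output queries. Its running time is polynomial in $|\Sigma|$, $n_c$ and the lengths of these strings.*

**Proof.** As in [12], keep sets $U$ and $S$ of strings, both containing $\varepsilon$. The *row* of a string $u$ is $(\mathcal A_c(ue))_{e\in S}$. The rows of $U$ are kept pairwise distinct, so $|U|\le n_c$. Whenever a string of $U\Sigma$ has a new row, it is added to $U$.

The DFA has state set $U$ and initial state $\varepsilon$. The state $u$ has output $\mathcal A_c(u)$, and its $\sigma$-successor is the member of $U$ with the row of $u\sigma$. Write $[w]$ for the state reached by $w$.

Given a counterexample $a_1\cdots a_L$, put $x_i=[a_1\cdots a_i]\,a_{i+1}\cdots a_L$. Then $\mathcal A_c(x_0)\ne\mathcal A_c(x_L)$. Call $i$ a *breakpoint* if $\mathcal A_c(x_i)\ne\mathcal A_c(x_{i+1})$. Adding $a_{i+2}\cdots a_L$ to $S$ for a breakpoint $i$ gives $[a_1\cdots a_i]a_{i+1}$ a new row, so $U$ grows. Hence there are at most $n_c-1$ updates, $|S|\le n_c$, and all rows together cost $O(|\Sigma|n_c^2)$ queries.

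It remains to find a breakpoint with $O(|\Sigma|n_c\log2n_c)$ queries. There are $D_m=2^mm^{m|\Sigma|}$ DFA with states $1,\dots,m$ and initial state 1. For $m=1,2,4,\dots$ do the following.

(a) If $L\le D_m$, find a breakpoint by binary search.

(b) Otherwise list those of the $D_m$ automata that agree with $\mathcal A_c$ on $x_0$ and $x_L$. While the list is non-empty, its majority vote changes between some $x_i$ and $x_{i+1}$. Query both strings. Either $i$ is a breakpoint, or one answer contradicts the majority. In the second case, deleting the automata that it refutes removes at least half of the list.

Each stage uses $O(\log D_m)=O(|\Sigma|m\log2m)$ queries. The list can become empty only if $m<n_c$, so a breakpoint is found at a stage with $m<2n_c$. Summing over the stages gives the query bound. The time is polynomial because automata are listed only when $D_m<L$. ∎

### 4.2 The Guard

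Let $M_1,\dots,M_k$ be minimal DFA with separating sets $V_1,\dots,V_k$, and put $d=\sum_c|V_c|$. Let $W$ be a set of $N$ strings that reach distinct states of their subdirect product.

A *test* is a triple $(u,c,v)$ with $u\in W$ and $v\in V_c$. It *fails* if $M_c(uv)\ne\mathcal A_c(uv)$. There are $Nd$ tests, and each costs one output query. For $\rho>1$ and $d\ge1$ define
$$g(\rho,d)=\max\Big\{1-\frac1\rho,\ \frac{\ln\rho}{\ln(2ed)}\Big\}.$$

The next lemma shows that if the product is too large, then a substantial fraction of the tests fail. This fraction does not depend on $N$.

**4.2.1. Sampling Lemma.** *If $\rho>1$ and $N\ge\rho n$, then a uniformly random test fails with probability at least $g(\rho,d)/d$.*

**Proof.** Let $p$ be the probability of failure. For $u\in W$ define two vectors in $\mathbb B^d$,
$$X(u)=(M_c(uv))_{c,\,v\in V_c},\qquad Y(u)=(\mathcal A_c(uv))_{c,\,v\in V_c}.$$
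The map $X$ is injective on $W$. The vector $Y(u)$ depends only on the state that $u$ reaches in the minimal target, so $Y$ takes at most $n$ values. Therefore $X(u)=Y(u)$ for at most $n$ strings $u$, and
$$p\ge\frac{1-n/N}{d}\ge\frac{1-1/\rho}{d}.\tag{1}$$
For $1<\rho\le2$ we have $\ln\rho\le(1-1/\rho)\ln4$. So $g(\rho,d)=1-1/\rho$, and (1) suffices.

Suppose that $\rho>2$, so that $p\ge1/(2d)$ by (1). Choose $u$ uniformly from $W$, and measure entropy in nats. Then $X$ has entropy $\ln N$, and it is determined by $Y$ together with the bitwise difference $X\oplus Y$. A bit with mean $x$ has entropy at most $x\ln(e/x)$, which is concave in $x$. The $d$ bits of $X\oplus Y$ have average mean $p$. By subadditivity,
$$\ln N\le\ln n+dp\ln(e/p)\le\ln n+dp\ln(2ed).$$
Hence $p\ge\ln\rho/(d\ln(2ed))$. Together with (1) this proves the lemma. ∎

### 4.3 The GKL Algorithm

By Proposition 3.1, a product may be too large even to construct. GKL therefore keeps a number $N_0$ which it has established to be at most $\rho n$, and explores only about twice that many states.

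**Algorithm 1: GKL.** *Parameters:* $\rho>1$ and $0<\delta<1$.

1. Start a slice learner for each output bit. Set $N_0=1$.
2. For rounds $j=1,2,\dots$ perform Steps 3 to 8.
3. Minimise the current DFA to obtain $M_1,\dots,M_k$, and compute separating sets. Let $H$ denote their subdirect product.
4. Explore $H$ breadth-first until it is exhausted or $2N_0+1$ states have been found. Let $W$ consist of the access strings of the first $N=\min(|H|,2N_0)$ states.
5. Perform $\big\lceil\frac{d}{g(\rho,d)}\ln\frac{j(j+1)}{\delta}\big\rceil$ independent uniformly random tests, or none if $d=0$.
6. If a test $(u,c,v)$ fails, give $uv$ to slice learner $c$ and end the round.
7. Otherwise, if $|H|>2N_0$, double $N_0$ and end the round.
8. Otherwise submit $H$. If it is accepted, stop. If not, use one output query to find a bit $c$ on which the counterexample refutes $M_c$, and give the counterexample to slice learner $c$.

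**4.3.1. Correctness Theorem.** *For every target and teacher:*

*(i) GKL learns the target, using at most $s$ equivalence queries and*
$$O\Big(|\Sigma|\sum_cn_c^2\log2n_c\;+\;\frac{s^2\log(2s/\delta)}{g(\rho,s)}\Big)$$
*output queries.*

*(ii) With probability at least $1-\delta$, its overshoot is at most $\rho$, no round explores more than $2\rho n+1$ states, and its running time is polynomial in $s$, $|\Sigma|$, $\ell$, $\rho n$, $\rho/(\rho-1)$ and $\log(1/\delta)$.*

**Proof.** (i) Every round except the last either updates a slice learner or doubles $N_0$. By Lemma 4.1.1 there are at most $s-k$ updates. A doubling requires $2N_0<|H|\le2^{s-k}$, so there are at most $s-k$ doublings. Hence GKL stops within $2s$ rounds, and it stops only with an accepted hypothesis.

Each rejected hypothesis causes an update, so there are at most $s-k+1$ equivalence queries. The first term of the bound comes from Lemma 4.1.1. The second comes from Step 5, since $j\le2s$, $d\le s$, and $d/g(\rho,d)$ increases with $d$.

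(ii) Call round $j$ *bad* if $N>\rho n$ but none of its tests fails. The tests use fresh randomness. So, conditionally on everything before Step 5, Lemma 4.2.1 shows that round $j$ is bad with probability at most $\delta/(j(j+1))$. These bounds sum to at most $\delta$.

Suppose that no round is bad. Initially $N_0\le\rho n$. Step 7 replaces $N_0$ by $N$, and is reached only if no test has failed. Thus $N_0\le\rho n$ throughout. In the same way, Step 8 is reached only if $|H|=N\le\rho n$.

Step 4 therefore finds at most $2\rho n+1$ states, and all test strings have length at most $2\rho n+s$. The time bound now follows from Lemma 4.1.1. ∎

For $\rho=1+\epsilon$ with $\epsilon\le1$, the second term in (i) is $O(s^2\epsilon^{-1}\log(2s/\delta))$. For every $\rho>1$ it is $O(s^2\log(2s)\log(2s/\delta)/\log\rho)$.

The proof of (ii) makes no assumption on where the counterexamples come from. The bound on overshoot therefore also holds in LBT, where they are supplied by a model checker or by random testing.

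If Step 5 performs all $Nd$ tests, then passing implies $N\le n$. This gives a deterministic variant with overshoot 1 and at most $4s^2n$ tests.

## 5 A Lower Bound on the Cost of Bounded Overshoot

We construct targets with many modes, in which each output bit is disabled in one secret mode. A learner that may overshoot can propose that no bit is ever disabled, and each counterexample then reveals a secret. A learner that may not overshoot has to find a constant fraction of the secrets by search.

### 5.1 Flag Registers

Fix the alphabet $\Gamma=\{0,1,\mathsf{set},\mathsf{read}\}$. Let $a\ge1$, $\kappa=2^a$ and $C=\mathbb B^a$. The members of $C$ are called *flags*, and they index $\kappa$ output bits. Let $e_c\in\mathbb B^\kappa$ be the unit vector of flag $c$.

**5.1.1. Definition.** For $I\subseteq C$, the *flag register* $F_I$ has working states $(c,X)$ with $c\in C$ and $X\subseteq I$, all with output zero. It starts in $(0^a,\emptyset)$.

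- A digit is appended to the address $c$, and the oldest digit is dropped.
- The letter $\mathsf{set}$ adds $c$ to $X$ if $c\in I$, and otherwise does nothing.
- The letter $\mathsf{read}$ moves to an absorbing state, whose output is $e_c$ if $c\in X$ and zero otherwise.

Thus $F_I$ behaves as $F_C$ with the output bits outside $I$ forced to 0.

For $c\in I$ and $X=\{x_1,\dots,x_j\}\subseteq I$, let $u_{c,X}=x_1\,\mathsf{set}\cdots x_j\,\mathsf{set}\;c$. The *$I$-checks* are the strings
$$u_{c,X}\,\mathsf{set}\,\mathsf{read}\qquad\text{and}\qquad u_{c,X}\,x\,\mathsf{read}\quad(x\in I).$$
They have length at most $(\kappa+2)(a+1)$. On each of them $F_C$ outputs zero or some $e_x$ with $x\in I$.

**5.1.2. Lemma.** *(i) $|F_I|\le\kappa2^{|I|}+\kappa+1$, and each slice of $F_I$ has at most $2a+4$ states.*

*(ii) In any structure that agrees with $F_C$ on all $I$-checks, the $|I|2^{|I|}$ strings $u_{c,X}$ reach pairwise inequivalent states.*

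**Proof.** (i) The first bound counts the states in the definition. Slice $c$ needs two absorbing states. In addition it needs to remember only whether $c\in X$, and the length of the longest suffix of the address that is a prefix of $c$.

(ii) The output after $\mathsf{set}\,\mathsf{read}$ is $e_c$, which determines $c$. The outputs after the suffixes $x\,\mathsf{read}$ determine $X$. ∎

### 5.2 The Trade-off

Let $\kappa\ge32$ and $R=2^b$ be powers of two with $32\le R\le2^{\kappa/2}$. Put $\mu=\kappa/R$. The members of $\mathbb B^b$ are called *modes*.

For $z:C\to\mathbb B^b$, the structure $\mathcal A^z$ reads a mode $r$ from its first $b$ input letters, treating every letter other than 1 as 0. It then behaves as $F_{I_r}$, where
$$I_r=\{c:z(c)\ne r\}.$$
Besides the $\kappa$ flag outputs it has $b$ mode outputs. The $i$-th of these is 0 until $r_i$ has been read, and equals $r_i$ afterwards.

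While reading the mode, slice $c$ only has to remember its position and whether the input so far agrees with $z(c)$. So each of the $\kappa+b$ slices has at most $2a+2b+4$ states.

**5.2.1. Lower Bound Theorem.** *Let $1\le\rho\le e^{\mu/8}$. For every randomised learner there are a map $z$ and a teacher such that, with probability at least $1-2^{-\kappa/16}$, the learner fails to learn $\mathcal A^z$ within $\kappa R/512$ queries and with overshoot at most $\rho$.*

**Proof.** Divide the flags into groups of size $\min(\kappa,R)$. Choose $z$ to be a uniformly random injection on each group, independently. Put $j=\kappa/16$ and $T=\kappa R/512=jR/32$.

**Step 1: the target is small.** Let $y$ be the average of $2^{-|z^{-1}(r)|}$ over all modes $r$. If $R\le\kappa$ then $y=2^{-\mu}$, and if $R>\kappa$ then $y=1-\mu/2$. In both cases $y\le e^{-\mu/2}$. By Lemma 5.1.2(i),
$$|\mathcal A^z|\le R-1+R(\kappa2^\kappa y+\kappa+1)\le R\kappa2^\kappa\,(e^{-\mu/2}+2^{1-\kappa}).$$
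Since $\kappa2^{-\kappa/2}\le\mu\le\kappa/32$, we have
$$e^{-\mu/4}-e^{-\mu/2}\ge\tfrac\mu4e^{-\mu/2}\ge\tfrac\kappa4\,2^{-\kappa}\ge2^{1-\kappa}.$$
Therefore
$$|\mathcal A^z|\le R\kappa2^\kappa e^{-\mu/4}.\tag{2}$$

**Step 2: a small hypothesis deviates in many places.** Let $G$ be defined like $\mathcal A^z$, but with the register $F_C$ in every mode. A string has *type* $(r,c)$ if it selects mode $r$ and the flag output of $G$ on it is $e_c$. All other strings are *untyped*.

Every $\mathcal A^z$ agrees with $G$ on untyped strings. On a string of type $(r,c)$ it agrees with $G$ if $z(c)\ne r$, and has flag output zero if $z(c)=r$.

Let $H$ agree with $G$ on all untyped strings. Let $D(H)$ be the set of types of the strings on which they differ. We claim that
$$|D(H)|<j\quad\Longrightarrow\quad|H|>\rho\,|\mathcal A^z|.\tag{3}$$

Fix a mode $r$, put $I=\{c:(r,c)\notin D(H)\}$, and let $d_r=\kappa-|I|$. For every $I$-check $w$, the structures $H$ and $G$ agree on $rw$. By Lemma 5.1.2(ii), the strings $ru_{c,X}$ reach $(\kappa-d_r)2^{\kappa-d_r}$ inequivalent states of $H$. These strings are untyped, so the mode outputs of $H$ distinguish the states obtained for different $r$.

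As $d_r<\kappa/2$, we have $1-d_r/\kappa\ge2^{-d_r}$. Also $\sum_rd_r=|D(H)|<\kappa/16$. By convexity,
$$|H|\ge\kappa2^\kappa\sum_r4^{-d_r}\ge R\kappa2^\kappa\,4^{-\mu/16}>R\kappa2^\kappa e^{-\mu/8}.$$
With (2) and $\rho\le e^{\mu/8}$, this proves (3).

**Step 3: the teacher.** A *probe* $(r,c)$ asks whether $z(c)=r$, and is *positive* if so. We describe a teacher that consults $z$ through probes. It remembers their answers and never repeats one.

An output query needs at most one probe. A hypothesis $H$ is treated as follows.

- If $H$ differs from $G$ on an untyped string, the teacher returns the first such string.
- Otherwise it goes through $D(H)$ in a fixed order, until it meets a pair $(r,c)$ with $z(c)\ne r$. It returns the first string of this type on which $H$ differs from $G$.
- If there is no such pair, the query is called *critical*, and the teacher gives any correct answer.

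In the first two cases the string returned is a counterexample, because $\mathcal A^z$ agrees with $G$ on it. Up to and including the first critical query, each query causes at most one negative probe.

A correct hypothesis is critical. So a run that learns $\mathcal A^z$ has a first critical query $H$, and all of $D(H)$ has then been probed positively. If the overshoot is at most $\rho$, then $|D(H)|\ge j$ by (3). If the run also has at most $T$ queries, then the $j$-th positive probe is preceded by at most $T$ negative probes.

**Step 4: counting.** Fix the learner's random choices. Up to and including the first critical query, each probe is determined by the answers to the earlier probes. There are $\binom{T+j}{j}$ answer sequences that end with their $j$-th positive answer and have at most $T$ negative answers. Each sequence that occurs determines $j$ distinct pairs $(r,c)$, all of which must satisfy $z(c)=r$.

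Within one group, $i$ prescribed values of $z$ occur with probability at most
$$\frac1{R(R-1)\cdots(R-i+1)}\le(R!)^{-i/R}\le(e/R)^i.$$
The groups are independent, and $T+j\le jR/16$. So the probability of success is at most
$$\binom{T+j}{j}\Big(\frac eR\Big)^j\le\Big(\frac{e^2}{16}\Big)^j<2^{-j}.$$
Averaging over the learner's random choices and then fixing $z$ completes the proof. ∎

This argument allows the learner to know the whole family of targets, to use unlimited time, and to represent hypotheses in any way. It also allows output queries to reveal the outputs at all prefixes, since the typed prefixes of a string all have the type of that string.

Let $\mathcal K_s$ be the class of targets over $\Gamma$ with slice size at most $s$, in which every slice has at most $7\log s$ states. Let $Q(s,\rho)$ be the least number of queries with which a randomised learner can learn each member of $\mathcal K_s$, with overshoot at most $\rho$, with probability at least $2/3$.

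**5.2.2. Trade-off Theorem.** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $s$ and all $\rho$ with $1+1/s\le\rho\le2^{s/\log^2s}$,*
$$\frac{c_1}{\log^2s}\cdot\frac{s^2}{\log\rho}\;\le\;Q(s,\rho)\;\le\;c_2\log^2s\cdot\frac{s^2}{\log\rho}.$$
*With no limit on overshoot, $O(s\log s\log\log s)$ queries suffice for $\mathcal K_s$.*

**Proof.** On $\mathcal K_s$ the slice learners use $O(s\log s\log\log s)$ queries. Running them without the guard proves the last statement. Theorem 4.3.1 with $\delta=1/3$ gives the upper bound, since its second term dominates in the stated range.

For the lower bound, let $\kappa$ be the largest power of two not exceeding $s/(14\log s)$. Let $R$ be the largest power of two not exceeding $\kappa/(8\ln\rho)$. Then $\rho\le e^{\mu/8}$, and for large $s$ the range of $\rho$ gives $32\le R\le s^2\le2^{\kappa/2}$.

There are at most $2\kappa$ slices, each with at most $2a+2b+4\le7\log s$ states. So every $\mathcal A^z$ lies in $\mathcal K_s$. By Theorem 5.2.1,
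$$Q(s,\rho)>\frac{\kappa R}{512}\ge\frac{\kappa^2}{8192\ln\rho}.\qquad∎$$

**5.2.3. Corollary.** *Learning all targets over $\Gamma$ of slice size at most $s$, with overshoot 1 and with probability at least $2/3$, requires $2^{\Omega(\sqrt s)}$ queries.*

**Proof.** Take $R=2^{\kappa/2}$ and $\rho=1$ in Theorem 5.2.1. The slice size is $O(\kappa^2)$. ∎

## 6 Randomness and Running Time

GKL uses random tests, and it spends time exploring the product. We show that neither feature can be dropped. Both results concern learners that must handle all targets over $\Gamma$ and are given no bound on their size.

**6.1. Theorem.** *Let $\mathcal L$ be a deterministic query-polynomial learner that learns every target over $\Gamma$. For every power of two $\kappa\ge2$ there are a $\kappa$-bit target with $\kappa^{O(1)}$ states and a teacher for which $\mathcal L$ submits a hypothesis $H$ with $|H|\ge\kappa2^\kappa$.*

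**Proof.** Run $\mathcal L$ on $F_C$. By Lemma 5.1.2(ii), a hypothesis with fewer than $\kappa2^\kappa$ states is wrong on some $C$-check, and the teacher returns such a check. Since $\mathcal L$ learns $F_C$, it eventually submits a hypothesis $H$ with $|H|\ge\kappa2^\kappa$. Suppose that this first happens at query number $q$. The slice size and the lengths of the counterexamples are $O(\kappa\log\kappa)$, so $q=\kappa^{O(1)}$.

Along any input string the set $X$ only grows. Hence a string of any length visits at most $\kappa(\kappa+1)+1$ states of $F_C$. Keep the initial state, and all states visited by the output queries and counterexamples that precede $H$. Redirect every transition that leaves this set to a new sink.

The resulting structure has at most $q(\kappa^2+\kappa+1)+1$ states, and it agrees with $F_C$ on all those strings. The same answers are therefore valid for it, and $\mathcal L$ submits $H$ again. ∎

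The proof also shows that a deterministic learner with overshoot at most $\rho$ on all targets needs $\Omega(2^\kappa/(\rho\kappa))$ queries on $F_C$. So the linear dependence on $n$ of the deterministic variant in Section 4.3 is unavoidable, up to factors polynomial in $s$.

**6.2. Theorem.** *Fix $0<\gamma<1$. Suppose that a randomised time-polynomial learner presents its hypotheses as families of DFA. Suppose also that it learns every $k$-bit target over $\Gamma$ with overshoot at most $2^{k^\gamma}$, with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** Let $\varphi$ be a CNF formula with $v$ variables and $m$ clauses. Choose $\kappa=2^a$, polynomial in $v+m$, such that
$$K=\lfloor\kappa/m\rfloor\ge\kappa^\gamma+v+2.$$
Assign each flag to a clause, so that every clause has at least $K$ flags.

The $\kappa$-bit structure $\mathcal B$ reads an assignment $y$ from its first $v$ letters, in the way that modes were read above. It then behaves as $F_{I_y}$, where $I_y$ contains the flags whose clauses are satisfied by $y$. Each slice has a DFA with at most $2v+2a+4$ states, which can be constructed in polynomial time.

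Define $\mathcal B'$ in the same way, except that $I_y=\emptyset$ when $y$ satisfies $\varphi$. By Lemma 5.1.2(i),
$$|\mathcal B'|\le2^v+2^v(\kappa2^{\kappa-K}+\kappa+1)\le3\kappa2^{\kappa-K+v}<\kappa2^\kappa/2^{\kappa^\gamma}.$$

Simulate the learner on $\mathcal B$. Answer each hypothesis with a shortest counterexample, found by comparing the DFA slice by slice. Stop at the first hypothesis $H$ that has no counterexample of length at most $v+(\kappa+2)(a+1)$. All counterexamples returned are short, so the simulation takes polynomial time.

Suppose that $\varphi$ is satisfiable. With probability at least $2/3$ the simulation reaches such an $H$. Applying Lemma 5.1.2(ii) after a satisfying assignment gives $|H|\ge\kappa2^\kappa$.

If no string queried or returned before $H$ begins with a satisfying assignment, then all the answers are valid for $\mathcal B'$ as well. Consider a teacher for $\mathcal B'$ that gives these answers whenever they are valid. With this teacher, the same random choices lead to $H$, and so to overshoot greater than $2^{\kappa^\gamma}$. This has probability at most $1/3$.

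Hence, with probability at least $1/3$, some string in the simulation begins with a satisfying assignment. This can be checked, so satisfiability is in RP. ∎

## 7 Conclusions

We have shown that the peaks of bit-sliced learning can be removed while the number of queries stays polynomial in the slice size. Random tests on the states of the product either expose an error in one slice, or show with high probability that the SUT is nearly as large as the hypothesis. The cost of overshoot $\rho$ is about $s^2/\log\rho$ queries. On the class and range of Theorem 5.2.2, no learner can improve on this by more than logarithmic factors. Without a size bound, deterministic query-polynomial learners cannot avoid exponential overshoot.

Some questions remain. The two bounds in Theorem 5.2.2 differ by a factor of order $\log^4s$. We have not studied the trade-off when the cost is the total number of input symbols. We have also not evaluated GKL empirically. The guard needs only the current DFA of each slice, so it could be tried with the slice learners of existing LBT tools.
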